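# Minimax R- and M-estimators in the linear model when the leverages do not vanish

Claude

*Autonomous unpublished manuscript*

**Abstract:** We solve the minimax variance problem for the gross error neighbourhood of the normal law, in a linear model whose leverages $h_i$ may be unequal and do not tend to zero. The model has no intercept, $p/n\to\delta\in(0,1)$, and the rows of the design are normal vectors with arbitrary scales having a limit law. The competitors are all minimizers of nonrandom convex functions of the residual vector; these functions may depend on the scales. With $I_0$ denoting Huber's minimum information, we show:

(a) The minimax error is finite if and only if $\delta<I_0$. The minimax variance is then $t$ times that of least squares under normal errors, where $\sum th_i/(1-h_i+th_i)=p/I_0$.

(b) For known error scale, this bound is attained by an estimator of Schweppe's form, in which the contribution of an observation is bounded in $x$ as well as in $y$.

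(c) For unknown error scale, it is approached arbitrarily closely by a stratified signed-rank estimator with the classical minimax scores.

(d) If the limit law of the scales is nondegenerate, no permutation invariant convex criterion attains it. In particular, no estimator of Jaeckel's type does.

*Keywords:* R-estimation, minimax variance, leverage, bounded influence, high-dimensional regression.

## 1. Introduction

Wang and Wiens (1992) asked how to choose the scores of Jaeckel's (1972) rank estimator in the linear model. Let the error law range over the symmetric members of
$$\mathcal G_\varepsilon=\{(1-\varepsilon)\Phi+\varepsilon H:\ H\text{ arbitrary}\},\qquad 0<\varepsilon<1 .$$
Their minimax estimator is then the one that is efficient at Huber's (1964) least informative law. Its maximum variance is $1/I_0$ times the variance of least squares under normal errors, where
$$I_0=(1-\varepsilon)(2\Phi(a)-1),\qquad \frac{\phi(a)}a-\Phi(-a)=\frac{\varepsilon}{2(1-\varepsilon)}. \tag{1.1}$$
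They point out that its influence function is unbounded in the regressor. The minimax criterion does not register this defect, because in their asymptotics every leverage tends to zero.

Here we solve the minimax problem in a setting where leverage persists. The model is
$$y_i=x_i^T\theta+e_i,\qquad 1\le i\le n,\quad \theta\in\mathbb R^p, \tag{1.2}$$
with $p$ proportional to $n$ and with the $x_i$ normal vectors of varying scale. Let $h_i$ be the diagonal elements of $X(X^TX)^{-1}X^T$. For $p<nI_0$, define $t$ and $v_i$ by
$$\sum_{i=1}^n\frac{th_i}{1-h_i+th_i}=\frac p{I_0},\qquad v_i=\Big(\frac{1-h_i}{1-h_i+th_i}\Big)^{1/2}. \tag{1.3}$$
We show that $t(X^TX)^{-1}$ gives the minimax variance of each contrast, among estimators defined by convex criteria. It is attained by clipping the $i$th residual at $\pm av_i$.

As $\varepsilon\to0$ we have $v_i\to(1-h_i)^{1/2}$. This is the weight proposed by Schweppe (Handschin et al., 1975) and discussed heuristically by Huber (1981, Section 7.9). For fixed $p$, weights of this general kind have been derived by imposing a bound on the influence (Krasker and Welsch, 1982), or by letting the rate of contamination depend on $x$ (Huber, 1983). Weighted rank estimators are studied by Naranjo and Hettmansperger (1994). Here the weights follow from the minimax variance criterion alone, with a constant rate of contamination.

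The closest earlier result is that of Donoho and Montanari (2015). For identically distributed normal rows, whose leverages are asymptotically equal, they found the minimax variance $1/(I_0-\delta)$ within the one-parameter family of Huber estimators. The error of a given M-estimator under unequal row scales was studied by El Karoui et al. (2013), El Karoui (2018) and Adomaityte et al. (2023). Bean et al. (2013) optimized the loss for a known log-concave error law. Tu et al. (2026) treat rank regression with general scores, for $p$ of much smaller order than $n$.

Our lower bounds are in the spirit of Celentano and Montanari (2022), and use the information available to monotone scores, as in Feng et al. (2024). Our upper bounds use the method of Thrampoulidis et al. (2018), together with Donoho and Montanari's comparison with contamination at infinity.

The problems are stated in Section 2 and solved in Section 3. Section 4 gives a numerical illustration. We make no claim about non-convex criteria, other designs, or models with an intercept.

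## 2. Optimality criteria

We make two assumptions throughout.

**(A1)** $p/n\to\delta\in(0,1)$, and $x_i=\lambda_i\Sigma^{1/2}z_i$, where the $z_i$ are i.i.d. $N(0,I_p)$ and $\Sigma$ is positive definite. The $\lambda_i>0$ are nonrandom, and their empirical law converges weakly to that of a random variable $\lambda\in(0,\infty)$.

**(A2)** The $e_i$ are independent of each other and of the $z_i$. Their laws $F_i\in\mathcal G_\varepsilon$ may be asymmetric, and may vary with $i$ and $n$. We write $F=(F_1,\dots,F_n)$.

No moments of $\lambda$ are required. On conditioning on the scales, (A1) covers multivariate Student and Cauchy designs.

A *convex criterion* is a nonrandom convex function $D:\mathbb R^n\to\mathbb R$, which may depend on $\varepsilon$, $\Sigma$ and the $\lambda_i$. Examples are Jaeckel's dispersions, convex M-criteria, and versions of either with weights depending on the $\lambda_i$. Put
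$$\operatorname{err}(D)=\sup\{|\Sigma^{1/2}(\hat\theta-\theta)|:\ \hat\theta\text{ minimizes }D(y-X\,\cdot\,)\},$$
with $\operatorname{err}(D)=\infty$ if there is no minimizer. We consider four problems.

**(Q1)** Find the smallest asymptotic bound on $\operatorname{err}(D)$ that can be guaranteed for all $F$. Attain it without knowledge of $\Sigma$ or the $\lambda_i$.

**(Q2)** Reach this bound with an R-estimator, so that the scale of the errors need not be known.

**(Q3)** Decide whether the bound can be attained by a criterion that ignores leverage.

**(Q4)** Find the minimax variance of a contrast, and the maximin power of the associated test.

Let $\psi_\alpha(x)=\max(-\alpha,\min(x,\alpha))$ and $\rho_\alpha(x)=\int_0^x\psi_\alpha$. With $N$ standard normal, put
$$A(\alpha)=(1-\varepsilon)P(|N|<\alpha)=(1-\varepsilon)E\,N\psi_\alpha(N),\qquad B(\alpha)=(1-\varepsilon)E\psi_\alpha^2(N)+\varepsilon\alpha^2,$$
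and $j=2A-B$. Then $j'(\alpha)=4(1-\varepsilon)E(N-\alpha)_+-2\varepsilon\alpha$ is strictly decreasing, and $A-B=\alpha j'/2$. Hence, by (1.1),
$$j'(a)=0,\qquad A(a)=B(a)=j(a)=I_0,\qquad j(\alpha)<I_0\ \text{ for }\alpha\ne a. \tag{2.1}$$
Let $q(x)=x^2/(1+x^2)$. Define $r_*$ by
$$I_0\,E\,q(r_*\lambda)=\delta\quad\text{if }\delta<I_0,\qquad r_*=\infty\quad\text{if }\delta\ge I_0. \tag{2.2}$$

Let $Z$ have rows $z_i^T$, and let $\Lambda=\operatorname{diag}(\lambda_i)$. In terms of $b=\Sigma^{1/2}(\theta-\hat\theta)$, the residual vector is $e+\Lambda Zb$. We abbreviate "with probability tending to one" to "w.h.p."

We use three standard facts (Davidson and Szarek, 2001; Boucheron et al., 2013).

* The singular values of an $m\times p$ standard normal matrix, $m\ge p$, lie within $\sqrt p+x$ of $\sqrt m$, except with probability at most $2e^{-x^2/2}$.
* A 1-Lipschitz function of a standard normal vector has sub-Gaussian deviations from its mean, with absolute constants.
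* The same holds for a convex 1-Lipschitz function of independent variables in $[-1,1]$ (Talagrand's inequality).

We also need the following case of the convex Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2015, Theorem 3).

**Lemma 1.** *Let $f(w)=\max_{u\in\mathcal U}\{u^Tw-f^*(u)\}$, where $\mathcal U\subset\mathbb R^n$ is compact and convex, and $f^*$ is continuous and convex on $\mathcal U$. For independent standard normal vectors $g\in\mathbb R^n$ and $g'\in\mathbb R^p$, put*
$$\ell(r)=\max_{u\in\mathcal U}\{r\,g^Tu-r|g'||u|-f^*(u)\}=\min_{|d|\le r|g'|}f(rg-d).$$
*Then for compact $\mathcal R\subset[0,\infty)$, $r>0$ and real $x$,*
$$P\Big(\min_{|b|\in\mathcal R}f(Zb)<x\Big)\le2P\Big(\min_{\mathcal R}\ell\le x\Big),\qquad P\Big(\min_{|b|\le r}f(Zb)>x\Big)\le2P(\ell(r)\ge x).$$

The next lemma connects (1.3) with (2.2). Put $\omega_i=h_i/(1-h_i)$, so that $v_i=(1+t\omega_i)^{-1/2}$.

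**Lemma 2.** *Let $\delta<I_0$. Then $t\omega_i=r_*^2\lambda_i^2(1+o_P(1))$ uniformly in $i$. For nonrandom $c\ne0$,*
$$t\,c^T(X^TX)^{-1}c=p^{-1}r_*^2\,c^T\Sigma^{-1}c\,(1+o_P(1)).$$

**Proof.** Put $\Gamma=Z^T\Lambda^2Z$ and $\Gamma_i=\Gamma-\lambda_i^2z_iz_i^T$. Then $\omega_i=\lambda_i^2z_i^T\Gamma_i^{-1}z_i$. Choose $L$ with $P(\lambda>1/L)>\delta$ and $P(\lambda\ge L)<\delta/2$.

The rows with $\lambda_i>1/L$ give $\max_i\|\Gamma_i^{-1}\|\le C/n$ w.h.p. On the orthogonal complement of the rows with $\lambda_i\ge L$, which has dimension at least $p/2$, the form $\Gamma$ is at most $L^2\|Z\|^2$. Thus $\operatorname{tr}\Gamma^{-1}$ is bounded away from zero w.h.p.

Since $z_i$ is independent of $\Gamma_i$, Bernstein's inequality and a union bound give
$$\max_i|z_i^T\Gamma_i^{-1}z_i-\operatorname{tr}\Gamma_i^{-1}|=o_P(1).$$
Also $0\le\operatorname{tr}\Gamma_i^{-1}-\operatorname{tr}\Gamma^{-1}\le\|\Gamma_i^{-1}\|$, because the difference of the inverses has rank one. Hence $\omega_i=\lambda_i^2\operatorname{tr}\Gamma^{-1}(1+o_P(1))$ uniformly. Equation (1.3) reads $\sum t\omega_i/(1+t\omega_i)=p/I_0$, and so $t\operatorname{tr}\Gamma^{-1}\to r_*^2$ in probability.

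Finally, the law of $\Gamma$ is rotation invariant. Given the spectrum of $\Gamma$, the form $\Gamma^{-1}$ at a fixed unit vector therefore has mean $p^{-1}\operatorname{tr}\Gamma^{-1}$ and standard deviation $O(p^{-1/2}\|\Gamma^{-1}\|)$. This gives the second assertion. □

## 3. Solutions to the optimality problems

### Solution to problem (Q1): the lower bound

**Theorem 1.** *For each $r<r_*$ there are a symmetric law in $\mathcal G_\varepsilon$ and a constant $c>0$ such that, if the errors are i.i.d. with this law and $n$ is large, then*
$$P(\operatorname{err}(D)<r)\le e^{-cn}\qquad\text{for every convex criterion }D.$$

We take the errors to be
$$e_i=N_i+S_iM(1+U_i). \tag{3.1}$$
Here $M$ is a large constant, $N_i$ is standard normal, $U_i$ is uniform on $[0,1]$, and $S_i=0,1,-1$ with probabilities $1-\varepsilon,\varepsilon/2,\varepsilon/2$. All these variables are independent.

Fix a large $L$ such that $1/L$ and $L$ are not atoms of $\lambda$. Call $i$ *regular* if $\lambda_i\in[1/L,L]$, and put $\pi_L=P(\lambda\notin[1/L,L])$. In the proofs of the lower bounds we condition on the errors at the other indices. All estimates are uniform in their values.

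For $R>0$ put $w=\Lambda^{-1}e+Rg$. For a nonempty compact convex set $K$, let $\Pi_K$ be the projection onto $K$. Let $u=u_K$ be the unit vector in the direction of $w-\Pi_Kw$, with $u=0$ if $w\in K$. It is a subgradient of $\operatorname{dist}(\cdot,K)$ at $w$.

**Lemma 3.** *Suppose that for some $\eta\in(0,1)$ and all large $n$,*
$$E\,g^Tu_K\le\sqrt p-\eta\sqrt n \tag{3.2}$$
*for every $K$ with $E\operatorname{dist}(w,K)\le3R\sqrt n$. Then the bound in Theorem 1 holds, under (3.1), for every $r<R$. If (3.2) is assumed only when $\Lambda K$ is permutation invariant, the bound holds for permutation invariant $D$.*

**Proof.** If $\operatorname{err}(D)<r$, the criterion is strictly larger on the sphere $|b|=r$ than at some point inside it. The same is then true of $D+\beta|\cdot|^2$ for all small $\beta>0$. By Fatou's lemma we may therefore assume that $D$ is strongly convex.

Put $m(s)=E\operatorname{dist}(\Lambda^{-1}e+sg,K)-s\sqrt p$. If $E\operatorname{dist}(w,K)>3R\sqrt n$, then $m\ge R\sqrt n$ on $[0,R]$. Otherwise (3.2) and the subgradient inequality give $m(s)\ge m(R)+(R-s)\eta\sqrt n$ for $s\le R$. With $\eta'=\eta(R-r)/2$, every $K$ thus satisfies
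$$m(R)\le-\eta'\sqrt n\qquad\text{or}\qquad\min_{s\le r}m(s)\ge\eta'\sqrt n .$$

The random part of $\Lambda^{-1}e+sg$ is the sum of a normal vector with bounded variances and an independent bounded vector, each with independent coordinates. Apply the concentration inequalities on a fixed finite grid of values of $s$. This shows that $\operatorname{dist}(\Lambda^{-1}e+sg,K)-s|g'|$ is within $\eta'\sqrt n/2$ of $m(s)$ throughout $[0,R]$, except with exponentially small probability.

Now use Lemma 1, given $e$, with $f=\operatorname{dist}(\Lambda^{-1}e+\cdot,K)$, and let $x\downarrow0$. Here
$$\ell(s)=\big(\operatorname{dist}(\Lambda^{-1}e+sg,K)-s|g'|\big)_+ .$$
We obtain an exponentially small $\epsilon_n>0$, not depending on $K$, such that at least one of the following holds:
$$P(\Lambda^{-1}e+Zb\notin K\text{ for all }b)\le\epsilon_n,\qquad P(\Lambda^{-1}e+Zb\in K\text{ for some }|b|\le r)\le\epsilon_n. \tag{3.3}$$

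Let $T$ and $T_r$ be the minima of $D(e+\Lambda Zb)$ over all $b$ and over $|b|\le r$. For regular $i$, the $i$th coordinate vector is almost surely not in the range of $\Lambda Z$. Then $T$ is strictly convex in $e_i$, and so $T$ has a continuous law.

Choose $x$ with $P(T>x)=2\epsilon_n$, and take $K=\{w':D(\Lambda w')\le x\}$. The first alternative in (3.3) fails, so $P(T_r\le x)\le\epsilon_n$. Therefore
$$P(\operatorname{err}(D)<r)\le P(T_r=T)\le P(T>x)+P(T_r\le x)\le3\epsilon_n.\qquad\square$$

**Proof of Theorem 1.** Take $R\in(r,r_*)$, so that $I_0Eq(R\lambda)<\delta$. For regular $i$ put
$$s_i=(1+R^2\lambda_i^2)^{1/2},\quad q_i=q(R\lambda_i),\quad M_i=M/s_i,\quad \xi_i=(N_i+R\lambda_ig_i)/s_i .$$
Then $\xi_i$ is standard normal, and
$$\zeta_i:=\lambda_iw_i/s_i=\xi_i+S_iM_i(1+U_i).$$
Since $g_i-q_i^{1/2}\xi_i$ is centred and independent of $w$, we have $Eg_iu_i=q_i^{1/2}E\xi_iu_i$.

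Given $S_i=\pm1$, the second moment of $E(\xi_i\mid\zeta_i,S_i)$ is
$$\frac1{M_i}\int\frac{(\phi(x)-\phi(x-M_i))^2}{\Phi(x)-\Phi(x-M_i)}\,dx=O(1/M_i).$$
Let $\mathcal C$ be the set of regular $i$ with $S_i=0$. Since $|u|\le1$, the Cauchy–Schwarz inequality, applied to the remaining indices, gives
$$E\,g^Tu\le E\sum_{i\in\mathcal C}q_i^{1/2}\xi_iu_i+\sqrt n\,\big(\pi_L^{1/2}+O(M^{-1/2})+o(1)\big). \tag{3.4}$$
The implied constant depends only on $L$ and $R$.

Given the other coordinates of $w$, we have $u_i=\chi(\zeta_i)$ for a bounded nondecreasing function $\chi$, because $u$ is a subgradient of a convex function. Let $W$ have density proportional to $(x-a)_+\phi(x)$. Since $(1-\varepsilon)E(N-a)_+=\varepsilon a/2$,
$$(1-\varepsilon)E\,N\chi(N)=(1-\varepsilon)E\,\psi_a(N)\chi(N)+\tfrac12\varepsilon a\,[E\chi(W)-E\chi(-W)]. \tag{3.5}$$

Let $V$ have the law of $\zeta_i$ given $S_i=1$ and $\xi_i>-M_i/2$. Then $V\ge M_i/2$. If $M$ is large, then for all $x\ge M_i/2$,
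$$P(V>x)\ge\Phi(M_i-x)\ge P(W>x).$$
So $V$ is stochastically larger than $W$, and replacing $W$ by $V$ cannot decrease (3.5). After this replacement, (3.5) equals $E[\Xi\,\chi(\zeta_i)]$, where
$$\Xi=\psi_a(\xi_i)\ \text{ if }S_i=0,\qquad \Xi=\frac{aS_i\,1\{S_i\xi_i>-M_i/2\}}{\Phi(M_i/2)}\ \text{ otherwise}.$$
By (2.1), $E\Xi^2\le I_0/\Phi(M_i/2)$. Two applications of the Cauchy–Schwarz inequality now bound the first term on the right of (3.4) by
$$\Big(\sum_{i\text{ regular}}I_0q_i/\Phi(M_i/2)\Big)^{1/2}.$$
Since $I_0Eq(R\lambda)<\delta$, we obtain (3.2) by taking first $L$ and then $M$ large. □

**Remark.** The bound is exponential. It therefore also applies to a criterion selected, by any rule depending on the data, from a nonrandom list of $e^{o(n)}$ convex criteria.

### Solution to problem (Q1): the minimax estimator

Define
$$D_S(y-X\theta)=\sum_{i=1}^n\rho_{av_i}(y_i-x_i^T\theta). \tag{3.6}$$

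**Theorem 2.** *Let $\delta<I_0$. Let $v_i$ be given either by (1.3) or by $(1+r_*^2\lambda_i^2)^{-1/2}$. Then for every $R>r_*$,*
$$\sup_FP(\operatorname{err}(D_S)>R)\to0 .$$

The second choice of weights gives a convex criterion in the sense of Section 2. Thus $r_*$ is the exact minimax error. The first choice achieves this bound from the hat matrix alone.

**Lemma 4.** *Let $f$ be as in Lemma 1, possibly depending on $e$, with $|u|\le a\sqrt n$ on $\mathcal U$. Let $0<r<R$ and $\eta>0$. Suppose that w.h.p. there are $\tau>0$ and a subgradient $u$ of $f$ at $rg-\tau u$ such that*
$$\tau|u|=r|g'|,\qquad g^Tu-|g'||u|\ge\eta n. \tag{3.7}$$
*Then w.h.p. every convex function of $b$ that is within $(R-r)\eta n/4$ of $f(Zb)$ on $|b|\le R$ attains its minimum, and does so only in $|b|<R$.*

**Proof.** We have
$$\ell(r)\le f(rg-\tau u)=r\,g^Tu-r|g'||u|-f^*(u).$$
Using the same $u$ in the maximum defining $\ell(R)$, we get $\ell(R)-\ell(r)\ge(R-r)\eta n$ w.h.p.

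Given $e$, both $\ell(r)$ and $\ell(R)$ are $O(\sqrt n)$-Lipschitz in $(g,g')$. They are therefore within $O_P(\sqrt n)$ of their conditional means. Lemma 1, applied given $e$, yields
$$\min_{|b|=R}f(Zb)-\min_{|b|\le r}f(Zb)>(R-r)\eta n/2\qquad\text{w.h.p.}$$
The conclusion follows by convexity. □

**Proof of Theorem 2.** Fix any sequence of error laws. Rescale $\lambda$ and $\Sigma$ so that $r_*=1$. Put $k_i=a(1+\lambda_i^2)^{-1/2}$, so that $k_i\lambda_i\le a$, and let
$$f(w)=\sum_i[\rho_{k_i}(e_i+\lambda_iw_i)-\rho_{k_i}(e_i)].$$
By Lemma 2, $av_i=k_i(1+o_P(1))$ uniformly in $i$. Since $|\psi_k-\psi_{k'}|\le|k-k'|$, the criterion (3.6), less its value at $b=0$, differs from $f(Zb)$ on $|b|\le R$ by at most $o_P(1)\,a\sqrt n\,\|Z\|R=o_P(n)$. It thus suffices to verify (3.7) for some $r\in(1,R)$.

For $\tau>0$ put
$$w_i=\frac{e_i}{\lambda_i}+rg_i,\qquad \kappa_i=\frac{\tau\lambda_i^2}{1+\tau\lambda_i^2},\qquad d_i(\tau)=\psi_{\tau k_i\lambda_i}(\kappa_iw_i).$$
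Then $u=d(\tau)/\tau$ is the gradient of $f$ at $rg-d(\tau)$. With probability $1-\varepsilon$, the variable $w_i$ is drawn from the centred normal law with variance $\sigma_i^2=r^2/q(r\lambda_i)$. Clipping occurs at $|w_i|=\sigma_i\alpha_i$, where
$$\alpha_i=\frac{a(1+\tau\lambda_i^2)}{\{(1+\lambda_i^2)(1+r^2\lambda_i^2)\}^{1/2}} .$$
Whatever the contamination, Stein's identity gives the first of the bounds
$$E\,g_id_i\ge r\kappa_iA(\alpha_i),\qquad (1-\varepsilon)r^2\kappa_i^2E\psi_{\alpha_i}^2(N)\le E\,d_i^2\le\kappa_i^2\sigma_i^2B(\alpha_i), \tag{3.8}$$
and the other two are immediate.

Write $\kappa$ and $\alpha$ for the same functions of $\lambda$. Put $x=\kappa/q(r\lambda)$, and
$$\mathcal A(r,\tau)=E[q(r\lambda)\,xA(\alpha)],\qquad\mathcal B(r,\tau)=E[q(r\lambda)\,x^2B(\alpha)].$$
The averages over $i$ of the first and last bounds in (3.8) tend to $r\mathcal A$ and $r^2\mathcal B$.

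At $(r,\tau)=(1,1)$ we have $x=1$, $\alpha=a$ and $\mathcal A=\mathcal B=\delta$. Near this point $x$ and $\alpha$ are smooth, with derivatives bounded uniformly in $\lambda$. By (2.1), the function $2xA(\alpha)-x^2B(\alpha)$ is stationary at $(x,\alpha)=(1,a)$. Hence
$$2\mathcal A-\mathcal B=I_0Eq(r\lambda)+O\big((r-1)^2+(\tau-1)^2\big).$$
Let $\mu>0$ be the derivative of $I_0Eq(r\lambda)$ at $r=1$. Since $\partial\mathcal A/\partial\tau>0$, there is a line through $(1,1)$ along which $d\mathcal A/dr=\mu/4$ at that point. Along the same line $d\mathcal B/dr=-\mu/2$. We can therefore choose $r\in(1,R)$ and $\tau_0>0$ with
$$\mathcal A(r,\tau_0)>\delta>\mathcal B(r,\tau_0).$$

The $d_i$ are independent and bounded, so $|d(\tau_0)|<r|g'|$ w.h.p. As $\tau\to\infty$, the middle bound in (3.8) tends to $(1-\varepsilon)r^2>\delta r^2$. So $|d(\tau_1)|>r|g'|$ w.h.p. for some fixed $\tau_1>\tau_0$. By continuity, $|d(\hat\tau)|=r|g'|$ for some $\hat\tau\in[\tau_0,\tau_1]$.

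Each $d_i$ is $a$-Lipschitz in $\tau$, so the law of large numbers for $g^Td(\tau)$ holds uniformly on this interval. Also $\kappa_iA(\alpha_i)$ increases with $\tau$. At $\tau=\hat\tau$ we conclude that
$$g^Tu-|g'||u|=\frac{g^Td-r|g'|^2}{\hat\tau}\ge\frac{rn}{\tau_1}\big(\mathcal A(r,\tau_0)-\delta\big)-o_P(n).$$
This proves (3.7). □

**Remark.** Let $X_{(i)}$ be the design without its $i$th row. In the metric $(X_{(i)}^TX_{(i)})^{-1}$, the term $x_i\psi_{av_i}(y_i-x_i^T\theta)$ of the estimating equation, with weights (1.3), has norm at most $av_i\omega_i^{1/2}<a/\sqrt t$. This holds for all $x_i$ and $y_i$, although no bound on influence was imposed.

### Solution to problem (Q2)

In signed-rank form, the minimax scores (3.16) of Wang and Wiens (1992) are generated by
$$J(s)=\Phi^{-1}\Big(\frac12+\frac{s}{2(1-\varepsilon)}\Big)\quad(0\le s\le I_0),\qquad J(s)=a\quad(I_0\le s\le1).$$
This function is Lipschitz and nondecreasing, and
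$$\int_0^1J^2=I_0,\qquad J\big((1-\varepsilon)(2\Phi(x)-1)\big)=\psi_a(x)\quad(x\ge0). \tag{3.9}$$
For $w\in\mathbb R^m$ put $\|w\|_J=\sum_lJ_l|w|_{(l)}$, where $J_l=J(l/(m+1))$ and $|w|_{(1)}\le\dots\le|w|_{(m)}$.

For $\gamma>0$ let $c_k=e^{(k+1/2)\gamma}$. Form the strata $\mathcal S_k=\{i:c_k\le t\omega_i<c_{k+1}\}$, and define
$$D_\gamma(y-X\theta)=\sum_{|k|\le\gamma^{-2}}(1+c_k)^{-1/2}\,\big\|(y_i-x_i^T\theta)_{i\in\mathcal S_k}\big\|_J .$$
Call $\gamma$ *admissible* if no $c_k$ is an atom of $r_*^2\lambda^2$. This excludes at most countably many values.

**Theorem 3.** *Let $\delta<I_0$ and $R>r_*$. Let the errors be $\sigma e_i$, with $\sigma>0$ unknown. For all sufficiently small admissible $\gamma$,*
$$\sup_{\sigma,F}P(\operatorname{err}(D_\gamma)>\sigma R)\to0 .$$

**Proof.** By equivariance and rescaling, take $\sigma=r_*=1$. Fix a sequence of error laws, and fix $r\in(1,R)$.

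*Step 1: reduction to nonrandom strata.* Put
$$\mathcal S_k^0=\{i:c_k\le\lambda_i^2<c_{k+1}\},\qquad n_k=|\mathcal S_k^0|,\qquad \bar\lambda_k=c_k^{1/2},\qquad \bar q_k=q(\bar\lambda_k).$$
Let $f(w)$ be $\sum_k\bar q_k^{1/2}\|(e_i/\bar\lambda_k+w_i)_{i\in\mathcal S_k^0}\|_J$, less its value at $w=0$. The criterion $D_\gamma$, centred at $b=0$, is turned into $f(Zb)$ by two changes.

The first replaces $\lambda_i$ by $\bar\lambda_k$ for $i\in\mathcal S_k$. By Lemma 2, for small $\gamma$ this alters the criterion on $|b|\le R$ by at most $a\gamma\sqrt n\,\|Z\|R\le2a\gamma Rn$ w.h.p.

The second replaces $\mathcal S_k$ by $\mathcal S_k^0$. By Lemma 2 and admissibility, this moves $o_P(n)$ indices. Break ties by index. Since $J$ is bounded and Lipschitz, the vector of signed scores changes by $o_P(\sqrt n)$ in norm, uniformly in the residuals. This vector is a subgradient. Integrating along the segment from $0$ to $Zb$ shows that the centred criterion changes by $o_P(n)$.

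It therefore suffices to verify (3.7) with a constant $\eta$ that does not depend on $\gamma$.

*Step 2: a lower bound on the scores.* This step adapts Jaeckel's (1971) comparison with the least favourable law. For $i\in\mathcal S_k^0$ put $w_i=e_i/\bar\lambda_k+rg_i$. When uncontaminated, it is normal with variance $\sigma_k^2=r^2/q(r\bar\lambda_k)$. For $\tau>0$ put $\tau_k=\tau\bar q_k^{1/2}$.

Within stratum $k$, let $\chi$ be the projection of $w/\tau_k$ onto the convex hull of the signed permutations of $(J_l)$, and put $u_i=\bar q_k^{1/2}\chi_i$. Put $u_i=0$ outside the strata. Then $\chi$ is a subgradient of $\|\cdot\|_J$ at $\tilde w=w-\tau_k\chi$, and $u$ is a subgradient of $f$ at $rg-\tau u$.

Both $\chi$ and $\tilde w$ preserve the signs of the $w_i$ and the order of their absolute values (cf. Bogdan et al., 2015). So suppose that $0<w_1<\dots<w_{n_k}$. We have $\sum_{i\ge l}\chi_i\le\sum_{i\ge l}J_i$ for every $l$, and $\sum\chi_i\tilde w_i=\sum J_i\tilde w_i$. Summation by parts shows that the $l$th inequality is an equality whenever $\tilde w_l>\tilde w_{l-1}$, where $\tilde w_0=0$. For such $l$ it follows that $\chi_l\ge J_l$.

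If $\tilde w_i=0$, then $\chi_i=w_i/\tau_k$. Otherwise let $l$ be the first index with $\tilde w_l=\tilde w_i$. Then
$$\chi_i\ge J_l+(w_i-w_l)/\tau_k .$$
Suppose that $n_k/n$ has a positive limit. The Glivenko–Cantelli theorem for the uncontaminated observations, with (3.9), gives $J_l\ge\psi_a(w_l/\sigma_k)-o_P(1)$ uniformly in $l$. Since $\psi_a$ is nondecreasing and 1-Lipschitz, in both cases
$$|\chi_i|\ge\psi_a\big(|w_i|/\max(\sigma_k,\tau_k)\big)-o_P(1), \tag{3.10}$$
uniformly in $i$ and $\tau$. Strata with $n_k=o(n)$ contribute $o_P(n)$ to the sums below.

*Step 3: the choice of $\tau$.* Choose $L$ with $(1-\varepsilon)P(\lambda>2/L)>\delta$. In the strata with $\bar\lambda_k\ge1/L$ we have $r\le\sigma_k\le(L^2+r^2)^{1/2}$ and $\tau_k\ge\tau\,q(1/L)^{1/2}$. For fixed large $\tau$, (3.10) gives in these strata
$$\tau^2u_i^2\ge\min(w_i^2,a^2\tau_k^2)-o_P(1).$$
Summing over the uncontaminated observations, we find a $\tau_1$, the same for all small $\gamma$, such that $\tau_1|u(\tau_1)|>r|g'|$ w.h.p. By continuity, $\tau|u|=r|g'|$ for some $\tau\in(0,\tau_1]$. Fix this $\tau$, and put $x=r/\tau=|u|/|g'|$. Since
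$$|u|^2\le I_0\sum_k n_k\bar q_k+O(1)\le I_0\sum_iq(\lambda_i)+O(1)=\delta n+o(n),$$
we have $r/\tau_1\le x\le1+o_P(1)$.

*Step 4: the gap.* In each stratum we can write $\chi_i=\chi(w_i)$, where $\chi(\cdot)$ is odd, nondecreasing, bounded by $a$, and satisfies (3.10) on the whole line. The law of large numbers for $\sum g_i\chi(w_i)$ holds uniformly over nondecreasing functions bounded by $a$. Indeed, up to constants these are mixtures of indicators of half-lines, to which symmetrization and Doob's inequality apply.

For a fixed nondecreasing $\chi$, the contamination contributes a nonnegative amount to $Eg_i\chi(w_i)$. Hence
$$E\,g_i\chi(w_i)\ge(1-\varepsilon)(r/\sigma_k)\,E\,N\chi(\sigma_kN).$$
Now use (3.10), together with $\psi_a(\beta s)\ge\beta\psi_a(s)$ for $s\ge0$ and $0\le\beta\le1$. We get
$$g^Tu\ge I_0\sum_kn_k\min\big\{(\bar q_k\,q(r\bar\lambda_k))^{1/2},\,x\big\}-o_P(n).$$
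The minimum of two numbers in $[0,1]$ is at least their product. Also $|g'||u|=x\delta n+o_P(n)$. Thus
$$g^Tu-|g'||u|\ge xn\Big[I_0\sum_k\frac{n_k}n\big(\bar q_k\,q(r\bar\lambda_k)\big)^{1/2}-\delta\Big]-o_P(n).$$
As $n\to\infty$ and then $\gamma\to0$, the bracket tends to
$$I_0\,E\big[(q(\lambda)q(r\lambda))^{1/2}-q(\lambda)\big],$$
which is positive because $r>1$. Since $x\ge r/\tau_1$, (3.7) holds with $\eta$ independent of $\gamma$. □

**Remark.** If all $\lambda_i$ are equal, then w.h.p. only one stratum is occupied. In that case the ordinary signed-rank estimator with the classical scores is exactly minimax among convex criteria, for every $\delta<I_0$ and with no retuning.

### Solution to problem (Q3)

Call $D$ *unweighted* if it is invariant under permutations of its arguments. Jaeckel's dispersions and the ordinary M-criteria are unweighted. Put
$$\delta_u=\sup_{\beta\ge0}E\,j(\beta\lambda).$$

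**Theorem 4.** *Let $\lambda$ be nondegenerate, and consider only unweighted convex criteria.*

*(i) If $\delta<I_0$, the conclusion of Theorem 1 holds for some $r>r_*$.*

*(ii) If $\delta>\delta_u$, it holds for every $r<\infty$. Moreover $\delta_u<I_0$, and $\delta_u=0$ if $E\lambda^2=\infty$.*

**Proof.** We use the notation of the proof of Theorem 1, now with $R$ arbitrary. Inequality (3.4) still holds. Let $\Lambda K$ be permutation invariant, with $E\operatorname{dist}(w,K)\le3R\sqrt n$.

Put $\bar w=\Lambda\Pi_Kw$ and $\nu_i=u_i/(R\lambda_i)$, so that $u_i=q_i^{1/2}s_i\nu_i$ for regular $i$. The vector $\nu$ is an outward normal to $\Lambda K$ at $\bar w$. Exchanging two coordinates of $\bar w$ shows that
$$(\nu_i-\nu_l)(\bar w_i-\bar w_l)\ge0. \tag{3.11}$$

Call a regular $i$ *typical* if $|\bar w_i-S_iM(1+U_i)|<M/2$. The difference inside this absolute value is $s_i\xi_i-\lambda_i(w-\Pi_Kw)_i$. By concentration, $|w-\Pi_Kw|\le4R\sqrt n$ w.h.p., uniformly in $K$. So w.h.p. only $O(n/M^2)$ regular indices are not typical. Since $\sum\xi_i^4\le4n$ w.h.p., they contribute $O((n/M)^{1/2})$ to the sum in (3.4).

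Let $Y$ be the contribution of the typical members of $\mathcal C$, and suppose that $Y>0$. Let $\beta_\pm$ be the largest value of $(\pm Y\nu_i)_+$ among these members. By (3.11), each typical $i$ with $S_i=\pm1$ has $Y^2\nu_i^2\ge\beta_\pm^2$. Therefore
$$Y^2\le2Y^2-|Yu|^2\le\sum_{i\in\mathcal C}q_i\max_{-\beta_-s_i\le x\le\beta_+s_i}(2\xi_ix-x^2)\;-\;\sum_\pm\beta_\pm^2\sum_{\substack{i\text{ typical}\\S_i=\pm1}}q_is_i^2 .$$
For large $M$, the right side is w.h.p. negative unless $\beta_\pm$ lie in a fixed bounded interval. On that interval the law of large numbers holds uniformly, and the right side equals
$$n\big[\tfrac12G_L(\beta_+,R)+\tfrac12G_L(\beta_-,R)+O(M^{-2})+o_P(1)\big],$$
where
$$G_L(\beta,R)=E\big[q(R\lambda)\,j\big(\beta(1+R^2\lambda^2)^{1/2}\big);\ 1/L\le\lambda\le L\big].$$
The exceptional events contribute $o(\sqrt n)$ to (3.4), by the Cauchy–Schwarz inequality. Hence (3.2) holds for large $M$, provided that
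$$\Big(\sup_\beta G_L(\beta,R)\Big)^{1/2}+\pi_L^{1/2}<\delta^{1/2}. \tag{3.12}$$

(i) The functions $G_L(\cdot,r_*)+\pi_L$ are continuous and tend to $-\infty$ as $\beta\to\infty$. As $L\to\infty$ they decrease to the untruncated expectation. Their suprema therefore decrease to its supremum, which is attained. By (2.1) and nondegeneracy, this is less than $I_0Eq(r_*\lambda)=\delta$. So (3.12) holds at $R=r_*$ for some $L$. By continuity it also holds for some $R>r_*$, and Lemma 3 applies.

(ii) Replacing $\beta$ by $\beta/R$, we see that as $R\to\infty$,
$$\sup_\beta G_L(\beta,R)\to\sup_\beta E[\,j(\beta\lambda);\ 1/L\le\lambda\le L\,].$$
As in (i), the right side tends to $\delta_u$ as $L\to\infty$, and $\delta_u<I_0$. Thus, if $\delta>\delta_u$, (3.12) holds for some $L$ and all large $R$. Finally, $j(0)=0$ and $j(\alpha)\le1-\varepsilon\alpha^2$, so $\delta_u=0$ if $E\lambda^2=\infty$. □

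**Example 1.** For a multivariate Cauchy design, $E\lambda^2=\infty$. Every Jaeckel estimator with nondecreasing scores then has unbounded maximum error, however small $\varepsilon$ and $\delta$ may be. The estimators of Theorems 2 and 3 have bounded maximum error for every $\delta<I_0$.

### Solution to problem (Q4)

For a nonrandom $c\ne0$, put $s_c^2=t\,c^T(X^TX)^{-1}c$ and $T_c=c^T(\hat\theta-\theta)/s_c$.

**Theorem 5.** *Let $\delta<I_0$ and $x>0$.*

*(i) If $\hat\theta$ minimizes (3.6), with ties resolved by the residual sum of squares, then*
$$\liminf_n\inf_FP(\pm T_c\le x)\ge\Phi(x).$$

*(ii) If $\hat\theta$ minimizes a convex criterion, and is almost surely unique under absolutely continuous errors, then*
$$\limsup_n\inf_FP(\pm T_c\le x)\le\Phi(x).$$

**Proof.** Multiplying $Z$ on the right by an orthogonal matrix preserves both its law and the hat matrix, and it rotates $\hat b=\Sigma^{1/2}(\theta-\hat\theta)$. So the direction of $\hat b$ is uniform and independent of $|\hat b|$. By Lemma 2,
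$$T_c=(|\hat b|/r_*)\,N_p\,(1+o_P(1)),$$
where $N_p$ is independent of $|\hat b|$ and converges in law to $N$. Now apply Theorem 2 with $R\downarrow r_*$, and Theorem 1 with $r\uparrow r_*$. □

**Remark.** Consider tests of $c^T\theta=0$ that reject when $c^T\hat\theta/s_c$ exceeds a constant, with $\hat\theta$ as in (ii). Require the maximum level to be asymptotically at most $\Phi(-z)$, where $z>0$. By (ii), the constant must be at least $z$. Against alternatives with $c^T\theta/s_c\to\Delta>z$, the minimum power is then asymptotically at most $\Phi(\Delta-z)$. By (i), the test based on (3.6), with constant $z$, has the required level and attains this bound.

## 4. A numerical illustration

Take $\varepsilon=0.1$, as in the study of Wang and Wiens (1992). Then $a=1.140$ and $I_0=0.671$. The entries of Table 4.1 are computed from (1.3); they are not simulation results.

**Table 4.1.** Minimax variance factors and weights, $\varepsilon=0.1$

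| Leverages | $p/n$ | $t$ | Minimax weights $v_i$ | Schweppe's $(1-h_i)^{1/2}$ |
|---|---|---|---|---|
| All tending to 0 (classical case) | 0 | 1.49 | 1 | 1 |
| All equal to 0.2 | 0.2 | 1.70 | 0.84 | 0.89 |
| 80% at 0.1, 20% at 0.6 | 0.2 | 2.03 | 0.90, 0.50 | 0.95, 0.63 |

For $t>1$ the summand in (1.3) is strictly concave in $h_i$. Hence
$$t\ge\frac{1-p/n}{I_0-p/n},$$
with equality only when all leverages are equal; that case gives the value of Donoho and Montanari (2015). Unequal leverages thus increase the minimax variance relative to least squares. With the weights (1.3), however, they do not move the threshold $\delta=I_0$ at which it becomes infinite.
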